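# Simulated annealing of the planar Ising model: the difficulty governs the running time in simply connected domains of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** — The large deviations theory of simulated annealing treats a fixed energy landscape and leaves open how its constants grow with the size of the system. We study this question for the zero-field ferromagnetic Ising model, with free boundary and single-spin Metropolis updates, on an arbitrary simply connected domain of the square lattice. Let $n$ be the number of sites and $D$ Catoni's difficulty of the landscape. Started from the uniform law, a linear schedule of $(n/\varepsilon)^{C(1+D)}$ steps stays within $\varepsilon$ of the Gibbs law in total variation at every step, through the critical point. It ends within $\varepsilon$ of equidistribution on the ground states. Conversely, if $D\ge D_0$ and $\varepsilon\le n^{-C}$, every cooling schedule with these two properties has at least $\varepsilon^{-cD}$ steps. The constants $c,C,D_0$ are universal. In particular, annealing is polynomial on rectangles and on the dilations of any fixed polyomino without holes. These include dumbbells on which the Metropolis algorithm, at any constant temperature, needs $e^{c\sqrt n}$ steps to find a ground state from its worst starting state.

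*Key words:* Simulated annealing, quasi-equilibrium, difficulty, Ising model, non-stationary Markov chains.

**Contents.** Introduction. 1. Description of the model. 2. Two estimates uniform in the domain. 3. Convergence of annealing algorithms. 4. Sweeping a domain. 5. Behaviour of the Gibbs law in restricted domains. 6. Proofs of the two estimates. Conclusion. 7. Appendix.

## INTRODUCTION

Simulated annealing runs the Metropolis algorithm while the temperature is lowered. One wants to know when the law of the system stays close to equilibrium, when it ends on the ground states with equal weights, and how many steps this takes.

For a fixed landscape these questions are well understood. Holley and Stroock [20] related quasi-equilibrium to the spectral gap. Hajek [18] characterized the schedules which lead to the ground states. Catoni [6] obtained sharp estimates of the exit from cycles and deduced the criterion for equidistribution. He then showed [7] that the least probability of error after $N$ steps is of order $N^{-1/D}$. The *difficulty* $D$ is the largest ratio of depth to energy among the cycles which contain no ground state.

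The conclusion of [6] points to the next problem, the influence of the size of the state space. A system of $n$ spins has $2^n$ states, and the constant in front of $N^{-1/D}$ is not controlled in terms of $n$. Spectral gaps do not help: for the Ising model in a square, the gap is exponentially small in the side at every temperature below the critical one [8]. Nor is it clear that $D$ should remain relevant. It is a zero temperature quantity, whereas a large system chooses its valley near the critical point, where entropy competes with energy.

Polynomial bounds for annealing are known in other settings. Wegener [27] gave spanning tree problems on which annealing beats every constant temperature. Weak Poincaré inequalities [21] and transport estimates [17, 19] give general sufficient conditions. They have been applied to spin glasses at high temperature [21, 10] and, by He, Jiang, Lei, Wang and Zhang [19], to the Ising model on the complete graph at all temperatures.

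In the plane, polynomial bounds are known for the chain at one fixed temperature: at the critical point (Lubetzky and Sly [23]), below it on a torus when the chain starts from a random ground state (Gheissari and Sinclair [15]), and with plus boundary conditions (Ganguly and Gheissari [14]). Annealing through the planar transition has been studied numerically [28], but we know of no earlier polynomial bound for it. Other algorithms sample the Ising model in polynomial time [26], so the issue is the behaviour of annealing itself.

We consider the zero-field Ising model with free boundary on any simply connected domain $\Lambda$ of $\mathbb Z^2$ with $n$ sites. Let $N(\Lambda,\varepsilon)$ be the least number of steps in which annealing can go from the uniform law to within $\varepsilon$ of equidistribution on the ground states, while staying within $\varepsilon$ of equilibrium. Distances are in total variation. We prove the following, with universal constants.

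1. For every domain and every $\varepsilon\le1/2$, we have $N(\Lambda,\varepsilon)\le (n/\varepsilon)^{C(1+D)}$. A linear schedule achieves this (theorem 3.1).

2. If $D\ge D_0$ and $\varepsilon\le n^{-C}$, then $N(\Lambda,\varepsilon)\ge\varepsilon^{-cD}$ (theorem 3.2). In this range, therefore,
$$c\,D\ln(1/\varepsilon)\le \ln N(\Lambda,\varepsilon)\le C\,D\ln(1/\varepsilon).$$
For a fixed large $s$, the time $N(\Lambda,n^{-s})$ is polynomial in $n$ on a family of domains if and only if $D$ is bounded on that family.

3. The difficulty is bounded on rectangles and on the dilations of a fixed polyomino without holes. On suitable dumbbells of this kind, every constant temperature needs $e^{c\sqrt n}$ steps to find a ground state from the worst starting state (theorem 3.3 and proposition 3.4).

Here is why $D$ appears. Let $m$ be the excess of the inverse temperature over its critical value. Interfaces of diameter larger than $\ell\approx m^{-1}\ln(n/\varepsilon)$ can be neglected. An interface of length $\ell$ can be removed along a path on which the energy stays below $(1+D)\ell$. We coarse-grain this zero temperature path so that a unit of length costs $O(m)$, even near the critical point. The total cost is $\exp O((1+D)m\ell)$, and $m$ cancels.

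We borrow several ideas. The passage from a covariance estimate to annealing is a discrete time form of the weak action argument of [17, 19]. Bounding variances through crossing probabilities comes from [23]. We remove boundary conditions with the inequality of Ding, Song and Sun [9], which was applied to near-critical dynamics in [2]. Our sweeps are a coarse version of the cut-width paths of [4]. Our bounds on long contours are of the kind used in [25]. The Ising results that we quote are stated in the appendix as (A1)–(A7).

## 1. DESCRIPTION OF THE MODEL

The letters $c,C$ denote positive universal constants, which may change from line to line. Distances in the plane are taken in the supremum norm. The box $Q(z,\rho)$ is the closed ball with centre $z\in\mathbb Z^2$ and integer radius $\rho$. Boxes *cover* a set of edges if each of these edges is contained in one of them. The total variation distance is $\|\nu-\nu'\|=\max_A|\nu(A)-\nu'(A)|$.

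### 1.1. Annealing algorithms

**Definition 1.1.** — *A* domain *is a finite connected subgraph $\Lambda=(V,\mathbb E)$ of $\mathbb Z^2$, with $n=|V|\ge2$ sites, whose bounded faces are unit squares. These faces are its* cells.

A domain has at most $2n$ edges and at most $n$ cells. A state is a configuration $\sigma\in\{-1,1\}^V$, which we identify with its set $S$ of minus spins. The state space is $E$. Let $\partial S$ be the set of edges with exactly one end in $S$. The energy and the Gibbs law are
$$U(S)=|\partial S|,\qquad \mu_\beta(S)=Z_\beta^{-1}e^{-\beta U(S)}.$$
The ground states are $\emptyset$ and $V$, and $\mu_\infty$ gives mass $1/2$ to each. For $\beta\le\beta'\le\infty$,
$$\|\mu_\beta-\mu_{\beta'}\|\le\ln(Z_\beta/Z_{\beta'}),\qquad \ln(Z_\beta/Z_\infty)\le ne^{-\beta}.\tag{1}$$
The first inequality follows from $\mu_\beta\ge (Z_{\beta'}/Z_\beta)\mu_{\beta'}$. For the second, keep only the edges of a spanning tree.

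Two states are *neighbours* if they differ at one site. The Metropolis kernel is
$$p_\beta(S,S')=\frac1{2n}\,e^{-\beta(U(S')-U(S))^+}$$
for neighbours, the remaining mass being put on $S$. It is reversible for $\mu_\beta$. Since $p_\beta(S,S)\ge1/2$, its spectrum lies in $[0,1]$. Its Dirichlet form is $\mathcal E_\beta(f)=\mu_\beta\big(f\,(f-p_\beta f)\big)$.

**Definition 1.2.** — *A* cooling schedule *is a sequence $0=\beta_0\le\beta_1\le\cdots$ of real numbers. The laws of the annealing algorithm are $\mathscr L_0=\mu_0$ and $\mathscr L_k=\mathscr L_{k-1}p_{\beta_k}$. The* annealing time *$N(\Lambda,\varepsilon)$ is the least $N$ for which some cooling schedule satisfies*
$$\max_{k\le N}\|\mathscr L_k-\mu_{\beta_k}\|\le\varepsilon,\qquad\|\mathscr L_N-\mu_\infty\|\le\varepsilon.\tag{2}$$

### 1.2. Contours and difficulty

A *cut* is a set of edges of the form $\partial S$. Cuts are stable under the symmetric difference $\triangle$. The boundaries of the cells generate the cycle space of $\Lambda$. Hence a set of edges is a cut if and only if it contains an even number of sides of every cell. Equivalently, cuts are the even subgraphs of the *dual graph*, whose vertices are the cells and the unbounded face.

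Two edges are *adjacent* if they are sides of a common cell. A *contour* is a non-empty cut which is connected for this relation. The components of a cut are contours. We shall use two facts.

- A contour with $t$ edges has diameter at most $t$. For $1\le\rho\le t$ it is covered by at most $3t/\rho$ boxes of radius $\rho$: walk around a spanning tree and divide the walk into pieces of $\rho$ edges.
- *Persistence.* Let $\Gamma,\Gamma'$ be cuts. If no edge of a contour of $\Gamma$ is equal or adjacent to an edge of $\Gamma\triangle\Gamma'$, then it is also a contour of $\Gamma'$.

**Definition 1.3.** — *The* height *$h(S)$ is the minimum, over paths of neighbouring states from $\emptyset$ to $S$, of the largest energy on the path. For a cut $\Gamma=\partial S$, put $\bar h(\Gamma)=\min(h(S),h(V\setminus S))$. The* difficulty *of $\Lambda$ is*
$$D=\max_{\Gamma\ne\emptyset}\frac{\bar h(\Gamma)}{|\Gamma|}-1 .$$
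*A cut attaining the maximum is* extremal.

Thus $\bar h(\partial S)-U(S)$ is the barrier between $S$ and the ground states. In the notation of [6], $D$ is the maximum of $H(G)/U(G)$ over the cycles $G$ without ground states. This is the difficulty of [7].

Call $S$ *cheap* if $h(S)\le(1+D)U(S)$. One of $S$ and $V\setminus S$ is always cheap. For each contour $\gamma$ we fix a cheap set $T(\gamma)$ with boundary $\gamma$.

Concatenating paths gives
$$h(S\triangle S')\le\max\big(h(S),\,U(S)+h(S')\big),\qquad \bar h(\Gamma\triangle\Gamma')\le\max\big(\bar h(\Gamma),\,|\Gamma|+\bar h(\Gamma')\big).\tag{3}$$
If $S$ lies in a rectangle whose rows have $s$ sites, filling $S$ row by row gives
$$h(S)\le U(S)+s+1.\tag{4}$$

**Lemma 1.4.** — *If $D>0$, an extremal cut is a simple cycle of the dual graph. In particular it is a contour.*

*Proof.* — Write the cut $\Gamma$ as an edge-disjoint union of simple dual cycles $\gamma_i$. By (3), $\bar h(\Gamma)\le|\Gamma|+D\max_i|\gamma_i|$. If $\Gamma$ is extremal, there can be only one cycle. ∎

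## 2. TWO ESTIMATES UNIFORM IN THE DOMAIN

In our normalization the critical point is $\beta_c=\ln(1+\sqrt2)$. We put $m=(\beta-\beta_c)^+$.

**Theorem 2.1.** — *For every domain, every $\beta\in[0,\infty)$, every $\delta\in(0,1/2]$ and every $f:E\to[-1,1]$,*
$$|\operatorname{Cov}_{\mu_\beta}(f,U)|\le\big(ne^\beta/\delta\big)^{C(1+D)}\,\mathcal E_\beta(f)^{1/2}+\delta .$$

*Comment.* — The covariance is minus the derivative of $\mu_\beta(f)$ in $\beta$. The theorem says that cooling has almost no effect on the slowly relaxing functions.

**Theorem 2.2.** — *There are universal constants $c_0,C_0,D_0>0$ with the following property. Assume that $D\ge D_0$, and let $w$ be the number of edges of an extremal cut. Then there are sets of states $\mathcal T$ and $\mathcal B$ such that:*

*(a) $\mathcal T$ contains no ground state, and every state of $\mathcal T$ with a neighbour outside $\mathcal T$ belongs to $\mathcal B$;*

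*(b) $\mu_\beta(\mathcal T)\ge e^{-C_0(1+mw)}$ for every $\beta\ge0$;*

*(c) $\mu_\beta(\mathcal B)\le e^{-c_0Dmw}$ whenever $mw\ge C_0\ln n$.*

*Comment.* — The trap $\mathcal T$ and its rim $\mathcal B$ play the parts of a cycle and its boundary. Their free energies are measured with the factor $m$ in place of $\beta$.

Both theorems are proved in section 6. We first draw their consequences.

## 3. CONVERGENCE OF ANNEALING ALGORITHMS

We write $\mu_k$, $p_k$, $\mathcal E_k$ for the objects at inverse temperature $\beta_k$, and $\Delta_k=\beta_k-\beta_{k-1}$.

**Theorem 3.1.** — *There is a universal constant $C$ with the following property. Let $\Lambda$ be a domain, let $0<\varepsilon\le1/2$, and put $b=\ln(4n/\varepsilon)$. Consider a cooling schedule such that*
$$\Delta_k\le(\varepsilon/n)^{C(1+D)}\quad\text{whenever }\beta_{k-1}<b .$$
*Then $\|\mathscr L_k-\mu_k\|\le\varepsilon$ for all $k$, and $\|\mathscr L_k-\mu_\infty\|\le\varepsilon$ as soon as $\beta_k\ge b$. Consequently, with a larger $C$,*
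$$N(\Lambda,\varepsilon)\le(n/\varepsilon)^{C(1+D)} .$$

*Proof.* — Let $\Delta\le1$ be the bound on the increments, and put $\delta=\varepsilon/(4b+4)$. For $\beta\le b+1$, the factor in theorem 2.1 is at most $A=(n/\varepsilon)^{C'(1+D)}$, with $C'$ universal.

Fix $K\ge1$ with $\beta_{K-1}<b$, and fix $f:E\to[-1,1]$. Put $f_K=f$ and $f_{k-1}=p_kf_k$. Since $\mu_k(f_k)=\mu_k(f_{k-1})$,
$$\mathscr L_K(f)-\mu_K(f)=\sum_{k=1}^K(\mu_{k-1}-\mu_k)(f_{k-1}).$$
For $|g|\le1$, the function $\beta\mapsto\mu_\beta(g)$ has derivative $-\operatorname{Cov}_{\mu_\beta}(g,U)$, of modulus at most $2n$. Its second derivative has modulus at most $8n^2$. By theorem 2.1,
$$|(\mu_{k-1}-\mu_k)(f_{k-1})|\le A\,\Delta_k\,\mathcal E_k(f_{k-1})^{1/2}+\delta\Delta_k+4n^2\Delta_k^2 .$$
We have $x^2(1-x)\le1-x^2$ on $[0,1]$, which contains the spectrum of $p_k$. Hence
$$\mathcal E_k(f_{k-1})\le\mu_k(f_k^2)-\mu_k(f_{k-1}^2)\le\mu_k(f_k^2)-\mu_{k-1}(f_{k-1}^2)+2n\Delta_k .$$
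The sum of these terms is at most $1+2n(b+1)$. The Cauchy–Schwarz inequality now gives
$$|\mathscr L_K(f)-\mu_K(f)|\le A\sqrt{\Delta(b+1)\big(1+2n(b+1)\big)}+\frac\varepsilon4+4n^2\Delta(b+1).$$
This is at most $\varepsilon/2$ if $C$ is large. Thus $\|\mathscr L_K-\mu_K\|\le\varepsilon/4$ up to and including the first time at which $\beta_K\ge b$.

Afterwards we use $\|\mathscr L_k-\mu_k\|\le\|\mathscr L_{k-1}-\mu_{k-1}\|+\|\mu_{k-1}-\mu_k\|$. By (1), the added terms sum to at most $\varepsilon/4$, and $\|\mu_k-\mu_\infty\|\le\varepsilon/4$. The bound on $N(\Lambda,\varepsilon)$ follows by taking $\beta_k=k\Delta$. ∎

*Remark.* — By [7], the exponent of $1/\varepsilon$ cannot be smaller than $D$ when $\Lambda$ is fixed and $\varepsilon\to0$, even if one only asks to end in a ground state. The next theorem shows that, under (2), an exponent of this order is already needed at polynomial accuracy.

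**Theorem 3.2.** — *There are universal constants $c,C,D_0>0$ such that, if $D\ge D_0$ and $0<\varepsilon\le n^{-C}$, then $N(\Lambda,\varepsilon)\ge\varepsilon^{-cD}$.*

*Proof.* — Take $\mathcal T,\mathcal B$ from theorem 2.2. Define $\beta_*$ by
$$4C_0(\beta_*-\beta_c)w=\ln(1/\varepsilon),$$
and put $c_1=c_0/(4C_0)$. If $C$ is large, then
$$\mu_\beta(\mathcal T)\ge4\sqrt\varepsilon\quad(\beta\le\beta_*),\qquad\mu_\beta(\mathcal B)\le\varepsilon^{c_1D}\quad(\beta\ge\beta_*).$$

Consider a schedule satisfying (2). Since $\mu_N(\mathcal T)\le2\varepsilon$, there is a first index $k_1\in[1,N]$ with $\beta_{k_1}>\beta_*$. We have $\mathscr L_{k_1-1}(\mathcal T)\ge3\sqrt\varepsilon$. The chain stays in place with probability at least $1/2$, so $\mathscr L_{k_1}(\mathcal T)\ge\frac32\sqrt\varepsilon$.

Put $b=\ln(n/\varepsilon)$. Let $k_2$ be the first $k\ge k_1$ such that $\beta_k\ge b$ or $k=N$. By (1) and (2), $\mathscr L_{k_2}(\mathcal T)\le2\varepsilon$.

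We follow the part of the law which has density at most $2$:
$$\nu_{k_1}=\min(\mathscr L_{k_1},2\mu_{k_1}),\qquad\nu_k=\min(\nu_{k-1}p_k,\,2\mu_k)\quad(k_1<k\le k_2).$$
Then $\nu_k\le\mathscr L_k$. The truncation at time $k$ acts only on the set $\{\mathscr L_k>2\mu_k\}$, which has $\mathscr L_k$-mass at most $2\varepsilon$ by (2).

For $k>k_1$, the inequality $\mu_{k-1}\le e^{2n\Delta_k}\mu_k$ gives $\nu_{k-1}p_k\le2e^{2n\Delta_k}\mu_k$. So the truncation removes a fraction at most $\min(1,2n\Delta_k)$ of the mass on that set. Counting the times $k_1$ and $k_2$ separately, the total mass removed is at most $4\varepsilon(1+nb)$.

By (a), the mass leaving $\mathcal T$ at step $k>k_1$ is at most $\nu_{k-1}(\mathcal B)\le2\varepsilon^{c_1D}$. Therefore
$$2\varepsilon\ge\nu_{k_2}(\mathcal T)\ge\tfrac32\sqrt\varepsilon-4\varepsilon(1+nb)-2N\varepsilon^{c_1D}.$$
For $C$ large this gives $2N\varepsilon^{c_1D}\ge\sqrt\varepsilon$. The theorem follows after increasing $D_0$. ∎

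**Theorem 3.3.** — *There are universal constants $c,C,D_0>0$ with the following property. Assume that $D\ge D_0$ and that an extremal cut has $w\ge C\ln n$ edges. For every $\beta\in[0,\infty)$, there is a starting state from which the chain with kernel $p_\beta$ visits a ground state within $e^{cDw}$ steps with probability at most $e^{-cDw}$.*

*Proof.* — It is enough to find a random starting state with this property.

Suppose that $\beta\le\beta_c+1$. Flipping subsets of a set of at least $n/2$ pairwise non-adjacent sites shows that $Z_\beta\ge(1+e^{-4\beta})^{n/2}$. Started from $\mu_\beta$, the chain therefore visits a ground state within $N$ steps with probability at most $2(N+1)e^{-c'n}$, with $c'>0$ universal. This is enough, since $2n\ge Dw\ge D_0$.

Suppose that $\beta>\beta_c+1$, and start from $\mu_\beta(\cdot\mid\mathcal T)$. The law of the chain is at all times at most $\mu_\beta/\mu_\beta(\mathcal T)$. The chain must visit $\mathcal B$ before it reaches a ground state. The probability of reaching one within $N$ steps is thus at most
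$$Ne^{C_0(1+mw)-c_0Dmw}\le Ne^{-c_0Dw/2},$$
if $D_0$ is large. ∎

We turn to examples. Let $P$ be a finite subset of $\mathbb Z^2$. Replace each of its points by a tile of $s\times s$ sites, and let $\Lambda_s$ be the induced subgraph. We call $P$ a *polyomino without holes* if these graphs are domains. The *$k$-dumbbell* consists of two $k\times k$ squares joined by one point.

**Proposition 3.4.** — *Rectangles satisfy $D\le3$. For a polyomino without holes, $\sup_sD(\Lambda_s)<\infty$. For the $k$-dumbbell with $k\ge5$, we have $D(\Lambda_s)\ge k-1$, and extremal cuts have at least $s-1$ edges.*

*Proof.* — For a rectangle, let $s$ be the number of sites on the shorter side. By lemma 1.4 it is enough to consider a contour $\gamma$, say with $t$ edges.

If $t\le s-2$, then $\gamma$ lies in a square with $t+1<s$ rows and columns. Removing this square leaves the domain connected, because every tile keeps a full row and a full column. So one side of $\gamma$ lies in the square, and (4) gives $\bar h(\gamma)\le2t+2\le4t$.

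If $t\ge s-1$, then (4) gives $\bar h(\gamma)\le t+s+1\le4t$ for a rectangle. For a polyomino it gives $\bar h(\gamma)\le C(P)\,t$.

In the dumbbell, a straight cut across the neck has $s$ edges. A path from this cut to a ground state reverses all the spins in one of the two large squares. Consider the first step after which no row of that square entirely has the initial sign. Either every row then contains both signs, or every column contained both signs one step earlier. So the energy reaches $ks$, and $D\ge k-1>3$. By the first case above, an extremal cut has at least $s-1$ edges. ∎

Fix a large $k$. On the dilated $k$-dumbbells, theorem 3.1 gives annealing in polynomial time, whereas theorem 3.3 gives the lower bound $e^{c\sqrt n}$ at every constant temperature, for $n$ large. Hajek's critical depth is at least $(k-1)s$ on these domains. The logarithmic schedules of the classical theory therefore also take exponential time just to reach $\beta_c$.

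## 4. SWEEPING A DOMAIN

This section is deterministic. We turn a path of low energy into a short sequence of sets whose boundaries are covered by few boxes. The first lemma is the monotonicity argument of Bienstock and Seymour [5].

**Lemma 4.1.** — *Every $S\subset V$ can be built by adding its sites one at a time, with energy at most $2h(S)$ throughout.*

*Proof.* — For $X\subset S$, let $U_S(X)$ count the edges of $\partial X$ with both ends in $S$. This function is submodular, and $U(X)\le U_S(X)+U(S)$.

Consider the sequences $\emptyset=X_0,\dots,X_M=S$ of subsets of $S$ such that $|X_k\setminus X_{k-1}|\le1$ and $U_S(X_k)\le h(S)$. Intersecting an optimal path with $S$ gives one. Choose one which minimizes $\sum_k(1+U_S(X_k))$ and, subject to this, minimizes $\sum_k|X_k|$.

We have $U_S(X_{k-1}\cup X_k)\ge U_S(X_k)$, since otherwise the union could replace $X_k$. By submodularity, $U_S(X_{k-1}\cap X_k)\le U_S(X_{k-1})$. So the intersection could replace $X_{k-1}$, and minimality forces $X_{k-1}\subset X_k$. Finally, $U(S)\le h(S)$. ∎

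**Lemma 4.2.** — *Let $t\ge1$ be an integer, and assume that $\partial S$ is covered by $j$ boxes of radius $t$. There are sets $\emptyset=R_0,R_1,\dots,R_M=S$, with $M\le Cn$, such that:*

- *each $R_k\triangle R_{k+1}$ is a single site or a set $T(\gamma)$ with $|\gamma|<t$;*
- *each $\partial R_k$ is covered by at most $j+C(1+h(S)/t)$ boxes of radius $t$.*

*Proof.* — Let $(S_i)$ be the increasing path of lemma 4.1. Call a contour *small* if it has fewer than $t$ edges. Let $S_i'$ be the symmetric difference of $S_i$ and of the sets $T(\gamma)$, where $\gamma$ runs over the small contours of $\partial S_i$. Then $\partial S_i'$ is the union of the other contours of $\partial S_i$. It is covered by at most $6h(S)/t$ boxes of radius $t$.

Let $S_{i+1}=S_i\cup\{x\}$. At most $12$ edges are equal or adjacent to an edge at $x$. By persistence, $S_i'\triangle S_{i+1}'$ is the symmetric difference of $\{x\}$ and of at most $24$ sets $T(\gamma)$ with $\gamma$ small. We apply these changes one at a time. Each of them alters the boundary inside one box of radius $t$.

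At the end we restore the small contours of $\partial S$ one at a time. There are at most $2n$ of them, and the boundaries met during this last stage are subsets of $\partial S$. ∎

**Lemma 4.3.** — *Let $\gamma$ be a contour with at most $r$ edges, and let $B\subset T(\gamma)$ with $|B|\ge2$. There is a set $R$ such that $\frac13|B|\le|R\cap B|\le\frac23|B|$ and $\partial R$ is covered by at most $C(1+D)$ boxes of radius $r$.*

*Proof.* — Among the contours $\gamma'$ with $|T(\gamma')\cap B|>\frac23|B|$, choose one with the least number $t$ of edges. Then $t\le r$. Apply lemma 4.2 to $S=T(\gamma')$ with this $t$. Since $h(S)\le(1+D)t$, all the boundaries $\partial R_k$ are covered as required.

If no $R_k$ is suitable, the proportion of $B$ in $R_k$ jumps at some step from less than $1/3$ to more than $2/3$. Then $R=R_k\triangle R_{k+1}$ contains more than a third of $B$. It contains at most two thirds of $B$, either because it is a single site or by the minimality of $t$. Its boundary lies in one box. ∎

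**Lemma 4.4.** — *Let $z\in V$, let $\ell\ge1$ be an integer, and put $W=V\cap Q(z,\ell)$. There is a set $S\supset W$ such that $\partial S\subset\partial W$, the set $V\setminus S$ is empty or connected, and $h(S)\le C(1+D)\ell$.*

*Proof.* — The boundaries of the connected components $O_i$ of $V\setminus W$ form a partition of $\partial W$, and $|\partial W|\le12\ell$. If some $V\setminus O_i$ is cheap, take it as $S$.

Otherwise all the $O_i$ are cheap. Fill $W$ row by row, then add the $O_i$ one after another. By (3) and (4), $h(V)\le C(1+D)\ell$, and we take $S=V$. ∎

## 5. BEHAVIOUR OF THE GIBBS LAW IN RESTRICTED DOMAINS

We fix $\beta$ and write $\mu=\mu_\beta$. The scale of coarse-graining is
$$r=\min(n,\lceil1/m\rceil),$$
with $r=n$ if $m=0$. If $r\ge2$, then $m<1$ and $rm\le2$. Treating the cases $m\le1$ and $m>1$ separately, one checks that
$$(1+\beta)(1+s/r)\le C(1+ms),\qquad1\le s\le2n.\tag{5}$$

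### 5.1. The price of decoupling

**Lemma 5.1.** — *Let $0\le\rho\le r$ be an integer, and let $z_1,\dots,z_j\in\mathbb Z^2$. Let $\nu$ be the law $\mu$ conditioned on arbitrary spins outside a set $B\subset V$. Let $A,A'$ be disjoint subsets of $B$ which meet none of the annuli $Q(z_i,2\rho)\setminus Q(z_i,\rho)$.*

*Assume that every path in $B$ from $A$ to $A'$ visits, for some $i$, both $Q(z_i,\rho)$ and the complement of $Q(z_i,2\rho)$. Then the marginals of $\nu$ satisfy*
$$\nu_{A\cup A'}\ge e^{-aj}\,\nu_A\otimes\nu_{A'},\qquad\text{where }a=C(1+\beta).$$

*Proof.* — We may assume that $A$ and $A'$ are not empty. For configurations $\alpha$ on $A$ and $\alpha'$ on $A'$, put
$$\Psi(\alpha,\alpha')=\ln\frac{\nu(\alpha,\alpha')\,\nu(-,-)}{\nu(\alpha,-)\,\nu(-,\alpha')},$$
where $+$ and $-$ denote constant configurations. By (A2), $\Psi$ increases in each variable. Hence $0\le\Psi\le4J$, where $4J=\Psi(+,+)$. It follows that
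$$\nu(\alpha,\eta')\,\nu(\eta,\alpha')\le e^{8J}\,\nu(\alpha,\alpha')\,\nu(\eta,\eta')$$
for all $\eta,\eta'$. Summing over $\eta,\eta'$ gives $\nu_A\otimes\nu_{A'}\le e^{8J}\nu_{A\cup A'}$. It remains to bound $J$.

In the graph induced on $B$, contract $A$ to a vertex $x$ and $A'$ to a vertex $x'$. The spins outside $B$ act as external fields. The law of $(\sigma_x,\sigma_{x'})$ is proportional to $\exp(J\sigma_x\sigma_{x'}+g\sigma_x+g'\sigma_{x'})$ for some $g,g'$. Changing the fields at $x$ and $x'$ does not change $J$, so we may arrange that $g=g'=0$. The covariance of the two spins is then $\tanh J$. By (A3), $J\le J_0$, where $J_0$ is the corresponding quantity without any field.

By (A4), $e^{-2J_0}$ is the probability that no open path joins $A$ to $A'$, for the random-cluster measure on $B$ with $A\cup A'$ wired. This event occurs if no annulus is crossed. By positive association, it is enough to show that a given annulus is not crossed with probability at least $e^{-C(1+\beta)}$.

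If $\rho\le1$, it suffices that the at most $12$ edges leaving $Q(z_i,\rho)$ be closed. This has probability at least $e^{-12\beta}$.

If $\rho\ge2$, a crossing of the annulus contains a crossing in the short direction of one of four rectangles. These are $z_i+[-2\rho,2\rho]\times[\rho+1,2\rho]$ and its rotations about $z_i$. They contain no site of $A\cup A'$, and the edge parameter satisfies $p-p_c\le m\le2/\rho$. By monotonicity and (A5), each rectangle is crossed with probability at most $1-c$. Positive association bounds below by $c^4$ the probability that none is crossed. ∎

**Corollary 5.2.** — *Assume that $\partial R$ is covered by $j$ boxes $Q(z_i,\rho)$ with $\rho\le r$. Put $\Sigma=V\cap\bigcup_iQ(z_i,2\rho)$. Draw the spins of $R\setminus\Sigma$ and those of $V\setminus(R\cup\Sigma)$ independently, each from its marginal under $\mu$. Then draw the spins of $\Sigma$ from their conditional law under $\mu$. The resulting configuration has law at most $e^{aj}\mu$.*

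*Proof.* — Apply lemma 5.1 with $B=V$. Every path between the two sets uses an edge of $\partial R$, and it starts outside $\Sigma$. ∎

### 5.2. Relaxation in small regions

Fix $f:E\to\mathbb R$. For $B\subset V$, put
$$v(B)=\mu\big(\operatorname{Var}_\mu(f\mid\text{spins outside }B)\big).$$
This quantity increases with $B$. Comparing it with the Dirichlet form gives $v(\{x\})\le2n\,\mathcal E_\beta(f)$.

**Lemma 5.3.** — *Let $T$ be a single site or a set $T(\gamma)$ with $|\gamma|<r$. If $B$ is contained in the union of $T$ and of $j$ boxes of radius $2r$, then*
$$v(B)\le e^{C(1+\beta)j}\,(ne^\beta)^{C(1+D)}\,\mathcal E_\beta(f).$$

*Proof.* — **Removing boxes.** Let $B$ be any set of sites. Suppose that $\nu_{A\cup A'}\ge\kappa\,\nu_A\otimes\nu_{A'}$ for every conditioning outside $B$. Then $\nu_{A\cup A'}$ is a mixture, with weights $\kappa$ and $1-\kappa$, of the product law and of another law with the same marginals.

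Let $P$ and $P'$ be the orthogonal projections of $L^2(\nu)$ onto the centred functions of the spins in $A$ and in $A'$. The mixture representation gives $\|PP'\|\le1-\kappa$. Hence $\|P+P'\|\le1+\|PP'\|\le2-\kappa$. Apply this to $f-\nu(f)$ and average over the conditioning:
$$\kappa\,v(B)\le v(B\setminus A)+v(B\setminus A').\tag{6}$$
In particular, $v(B_1\cup B_2)\le v(B_1)+v(B_2)$ if $B_1,B_2$ are disjoint and no edge joins them.

For $\rho\le r$, lemma 5.1 allows us to take $A=B\cap Q(z,\rho)$, $A'=B\setminus Q(z,2\rho)$ and $\kappa=e^{-a}$. Put $v^*(s)=\max_zv(V\cap Q(z,s))$. Removing $i$ boxes of radius $\rho$ in succession, we get
$$v(B)\le(2e^a)^i\max\Big(v^*(2\rho),\ v\big(B\setminus\textstyle\bigcup_{l\le i}Q(z_l,\rho)\big)\Big).\tag{7}$$

**Boxes.** For $1\le s\le2r$, the sites of a box of radius $s$ lie in at most $49$ boxes of radius $\lfloor s/4\rfloor$. By (7), $v^*(s)\le(2e^a)^{49}v^*(\lfloor s/2\rfloor)$. We iterate this at most $2+\log_2r$ times. Since either $r=1$ or $\beta\le\beta_c+1$, we obtain
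$$v^*(2r)\le(ne^\beta)^C\,\mathcal E_\beta(f).\tag{8}$$

**Cheap sets.** Suppose that $T=T(\gamma)$ with $|\gamma|<r$. Then $r\ge2$, so $\beta$ and $a$ are bounded. Let $B'\subset T$ have at least two sites, and remove the boxes given by lemma 4.3. What remains of $B'$ splits into two parts $B_1,B_2$ with no edge between them. Each has at most $\frac23|B'|$ sites. By (6) and (7),
$$v(B')\le e^{C(1+D)}\max\big(v^*(2r),v(B_1),v(B_2)\big).$$
After at most $C\ln n$ iterations, only single sites are left. Hence $v(T)\le n^{C(1+D)}\mathcal E_\beta(f)$.

Finally, $j$ boxes of radius $2r$ are contained in $4j$ boxes of radius $r$. The lemma follows from (7), (8) and the bound on $v(T)$. ∎

### 5.3. Long contours

Fix an integer $\ell\ge1$, and identify cells with their centres. Given a cut $\Gamma$, call a cell *active* if it is joined to a cell at distance $\ell$ by a chain of cells in which consecutive cells share a side belonging to $\Gamma$. Let $\chi(\Gamma)$ be the largest number of active cells at mutual distances greater than $2\ell$.

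Call a contour *long* if its diameter exceeds $3\ell$, and *short* otherwise. Every cell with a side in a long contour is active. Therefore the long contours of $\Gamma$ are covered by $\chi(\Gamma)$ boxes of radius $3\ell$.

**Lemma 5.4.** — *For every integer $j\ge1$, we have $\mu(\chi(\partial S)\ge j)\le(n^2e^{-m\ell})^j$.*

*Proof.* — We may assume that $m>0$. Let $G$ be the dual graph, with the Ising coupling $K^*$ defined by $\tanh K^*=e^{-\beta}$. An even subgraph $\Gamma$ has weight $e^{-\beta|\Gamma|}$. So $\partial S$ is distributed as the set of edges with odd current in a sourceless random current on $G$.

Fix cells $u_1,\dots,u_j$ at mutual distances greater than $2\ell$. Fix cells $u_i'$ at distance $\ell$ from $u_i$. Let $G_i$ be the subgraph induced by the cells within distance $\ell$ of $u_i$, and let $G'$ be the disjoint union of the $G_i$.

By (A7), the probability that $\partial S$ connects $u_i$ to $u_i'$ inside $G_i$ for every $i$ is at most $\prod_i\langle\sigma_{u_i}\sigma_{u_i'}\rangle_{G_i}$. By (A1) and (A6), this is at most $e^{-m\ell j}$. There are at most $n^{2j}$ choices of the cells. ∎

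**Lemma 5.5.** — *Let $e$ be an edge with an end at $z$. Let $O$ be a connected set of sites outside $Q(z,8\ell)$, and let $g$ be a function of the spins in $O$ with $|g|\le1$. Then*
$$|\operatorname{Cov}_\mu(g,\mathbf 1_{e\in\partial S})|\le4n^2e^{-m\ell}.$$

*Proof.* — Put $\Gamma=\partial S$ and $X=\{e\}$, and let $X'$ be the set of edges with both ends in $O$. Averaging $g$ over the global spin flip does not change the covariance. Since $O$ is connected, we may thus assume that $g$ is a function of $\Gamma\cap X'$.

Let $\Xi$ and $\Xi'$ be the unions of the contours of $\Gamma$ which meet $X$ and $X'$ respectively. For a possible value $\xi$ of $\Xi$, let $\bar\xi$ consist of $X$, of $\xi$, and of the edges adjacent to $\xi$. Define $\bar\xi'$ in the same way.

The event $\Xi=\xi$ is the event $\Gamma\cap\bar\xi=\xi$. The bijection $\Gamma\mapsto\Gamma\triangle\xi$ therefore gives
$$\mu(\Xi=\xi)=e^{-\beta|\xi|}\,\mu(\Gamma\cap\bar\xi=\emptyset),$$
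and likewise for $\Xi'$. If $\xi$ and $\xi'$ contain only short contours, then $\bar\xi$ and $\bar\xi'$ are disjoint. In that case
$$\mu(\Xi=\xi,\ \Xi'=\xi')=e^{-\beta|\xi|-\beta|\xi'|}\,\mu\big(\Gamma\cap(\bar\xi\cup\bar\xi')=\emptyset\big)\ge\mu(\Xi=\xi)\,\mu(\Xi'=\xi').$$
The inequality is (A1), because the indicator of $\Gamma\cap Y=\emptyset$ is $\prod_{xy\in Y}(1+\sigma_x\sigma_y)/2$.

By lemma 5.4, these pairs $(\xi,\xi')$ have mass at least $1-2n^2e^{-m\ell}$ under the product of the marginals. So the law of $(\Xi,\Xi')$ is within $2n^2e^{-m\ell}$ of that product in total variation. The lemma follows. ∎

## 6. PROOFS OF THE TWO ESTIMATES

### 6.1. Proof of theorem 2.1

Put
$$\lambda=\ln(ne^\beta/\delta),\qquad\ell=\min\big(n,\lceil m^{-1}\ln(8n^3/\delta)\rceil\big),$$
with $\ell=n$ if $m=0$. By (5), $(1+\beta)(1+\ell/r)\le C\lambda$.

Fix an edge $e$ with an end at $z$. Let $S$ be given by lemma 4.4 for the box $Q(z,8\ell)$, and put $O=V\setminus S$. The cut $\partial S$ is covered by at most $C(1+\ell/r)$ boxes of radius $r$.

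Apply lemma 4.2 with $t=r$. We get sets $\emptyset=R_0,\dots,R_M=S$, with $M\le Cn$, whose boundaries are each covered by at most $j$ boxes of radius $r$, where
$$(1+\beta)j\le C(1+D)\lambda.\tag{9}$$
Let $\Sigma_k$ be the set of sites in the doubled boxes covering $\partial R_k$, with $\Sigma_0=\emptyset$.

Let $\sigma,\sigma'$ be independent with law $\mu$. Define a configuration $\zeta_k$ equal to $\sigma'$ on $R_k\setminus\Sigma_k$ and to $\sigma$ on $V\setminus(R_k\cup\Sigma_k)$. On $\Sigma_k$, draw it from the conditional law under $\mu$, using fresh randomness. Then $\zeta_0=\sigma$. By corollary 5.2, the law of $\zeta_k$ is at most $e^{aj}\mu$.

The configurations $\zeta_k$ and $\zeta_{k+1}$ agree outside
$$B_k=\Sigma_k\cup\Sigma_{k+1}\cup(R_k\triangle R_{k+1}).$$
So the conditional expectation $\tilde f$ of $f$ given the spins outside $B_k$ takes the same value at both. Hence
$$\mathbf E|f(\zeta_k)-f(\zeta_{k+1})|\le2e^{aj}\mu(|f-\tilde f|)\le2e^{aj}v(B_k)^{1/2}\le e^{C(1+D)\lambda}\,\mathcal E_\beta(f)^{1/2},$$
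where the last step uses lemma 5.3 and (9).

Put $g(\sigma)=\mathbf E(f(\zeta_M)\mid\sigma)$. Summing over $k$ gives
$$\mu(|f-g|)\le e^{C(1+D)\lambda}\,\mathcal E_\beta(f)^{1/2}.$$
The function $g$ is bounded by $1$ and depends only on the spins in $O$. If $\ell=n$, then $O$ is empty and $g$ is constant. Otherwise lemma 5.5 applies, and $4n^2e^{-m\ell}\le\delta/(2n)$. In both cases, writing $U_e$ for the indicator that the spins at the ends of $e$ differ,
$$|\operatorname{Cov}_\mu(f,U_e)|\le\mu(|f-g|)+\frac\delta{2n}.$$
Summing over the at most $2n$ edges proves the theorem. ∎

### 6.2. Proof of theorem 2.2

Let $\Gamma_*=\partial S_*$ be the extremal cut, so that $|\Gamma_*|=w$ and $\bar h(\Gamma_*)=(1+D)w$.

By lemma 1.4, $\Gamma_*$ consists of the edges $e_1,\dots,e_w$ crossed by a walk $u_0,\dots,u_w$ of unit squares of $\mathbb Z^2$. The squares $u_1,\dots,u_{w-1}$ are cells. Either $u_0=u_w$, or neither of these two squares is a cell. In particular, for any integer $\rho\ge1$, the cut $\Gamma_*$ is covered by $\lceil w/\rho\rceil$ boxes of radius $\rho$ centred at ends of its edges.

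Given $\ell\ge1$, define a *$j$-chain* to be a sequence of cuts with three properties:

- it starts at $\emptyset$;
- each cut is covered by at most $j$ boxes of radius $4\ell$;
- the symmetric difference of two consecutive cuts lies in one such box.

The next lemma shows that a chain leading to $\Gamma_*$ can be turned back into a path of low energy. Its proof is a lattice version of the deformation argument of Federer and Fleming [12].

**Lemma 6.1.** — *There is a universal integer $C_1\ge1$ such that, if $1\le\ell\le w$ and some $j$-chain ends at $\Gamma_*$, then*
$$(1+D)w\le C_1\big(j\ell+w+(1+D)\ell\big).$$

*Proof.* — By (3), it is enough to join $\emptyset$ to $\Gamma_*$ by cuts with at most $C(j\ell+w)$ edges, consecutive cuts differing in at most $C\ell$ edges.

For a finite set $Y$ of edges of $\mathbb Z^2$, let $dY$ be the set of unit squares with an odd number of sides in $Y$. Then $Y\cap\mathbb E$ is a cut if and only if $dY$ contains no cell. For each unordered pair of squares, let $[u,u']$ be the set of edges crossed by a fixed shortest walk between them. Thus $d[u,u']=\{u\}\triangle\{u'\}$.

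Partition the unit squares into $\ell\times\ell$ blocks. Choose a representative square in each block, taking one which is not a cell whenever possible. Let $\hat u$ be the representative of the block of $u$. For an edge $e$ between squares $u$ and $u'$, put $\Pi e=[\hat u,\hat u']$. Extend $\Pi$ to sets of edges by symmetric difference.

If $u$ is not a cell, neither is $\hat u$. Hence $\Pi\Gamma\cap\mathbb E$ is a cut whenever $\Gamma$ is a cut. Moreover, $\Pi Y$ is a symmetric difference of sets of at most $3\ell$ edges, with at most one such set for each pair of neighbouring blocks. So $|\Pi Y|\le Ci\ell$ if $Y$ is covered by $i$ boxes of radius $4\ell$. The image of the $j$-chain therefore joins $\emptyset$ to $\Pi\Gamma_*\cap\mathbb E$ in the required way.

It remains to return to $\Gamma_*$. For $0\le i\le w$, put
$$Y_i=[u_0,\hat u_0]\ \triangle\ \Pi\{e_1,\dots,e_i\}\ \triangle\ [\hat u_i,u_i]\ \triangle\ \{e_{i+1},\dots,e_w\}.$$
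The set $dY_i=\{u_0\}\triangle\{u_w\}$ contains no cell, so $Y_i\cap\mathbb E$ is a cut. We have $|Y_i|\le Cw$ and $|Y_i\triangle Y_{i+1}|\le8\ell$. Finally, $|Y_w\triangle\Pi\Gamma_*|\le4\ell$ and $Y_0=\Gamma_*$. ∎

Put $L=2C_1$. We distinguish two cases.

**First case: $w\le L$.** Put $s=(1+D)w/2$, which is at least $1$ if $D_0\ge1$. Let
$$\mathcal T=\{S:\bar h(\partial S)\ge s\},\qquad\mathcal B=\{S:U(S)\ge s\}.$$
Property (a) holds because $\bar h(\partial S)\le\max(U(S),\bar h(\partial S'))$ for neighbours $S,S'$.

By (3), $\bar h$ is subadditive. So for every $S$, one of $S$ and $S\triangle S_*$ belongs to $\mathcal T$. Their probabilities differ by a factor at most $e^{\beta w}$. Hence $\mu_\beta(\mathcal T)\ge(1+e^{\beta w})^{-1}$. Since $\beta w\le\beta_cL+mw$, this gives (b).

If $mw\ge4L\ln n$, then $\beta\ge4\ln n$, so $2ne^{-\beta}\le e^{-\beta/2}$. There are at most $2(2n)^i$ states of energy $i$, and $Z_\beta\ge2$. Therefore
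$$\mu_\beta(\mathcal B)\le\sum_{i\ge s}e^{-\beta i/2}\le e^{-\beta s/4},$$
which gives (c).

**Second case: $w>L$.** Put $\ell=\lfloor w/L\rfloor$, so that $w/(2L)\le\ell\le w/L$. Lemma 6.1 then gives:
$$\text{if a $j$-chain ends at }\Gamma_*,\text{ then }j\ge D-L.\tag{10}$$
For a cut $\Gamma$, let $\Gamma^\circ$ be the union of its long contours, in the sense of section 5.3. Put $j_0=\lfloor D/4\rfloor$ and
$$\mathcal T=\{S:\text{no $j_0$-chain ends at }(\partial S)^\circ\},\qquad\mathcal B=\{S:\chi(\partial S)\ge j_0\}.$$

We use the following consequence of persistence. For cuts $\Gamma,\Gamma'$, the cut $\Gamma^\circ\triangle\Gamma'^\circ$ is the symmetric difference of $\Gamma\triangle\Gamma'$ and of some short contours. Each of these short contours has an edge equal or adjacent to an edge of $\Gamma\triangle\Gamma'$.

*Proof of (a).* The ground states are not in $\mathcal T$. Suppose that $S\in\mathcal T$ and $S'=S\triangle\{x\}\notin\mathcal T$. Then $(\partial S)^\circ\triangle(\partial S')^\circ$ lies in $Q(x,4\ell)$. Yet the $j_0$-chain ending at $(\partial S')^\circ$ cannot be extended to $(\partial S)^\circ$. So $(\partial S)^\circ$ is not covered by $j_0$ boxes of radius $4\ell$, and $S\in\mathcal B$.

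*Proof of (c).* If $mw\ge8L\ln n$, then $m\ell\ge4\ln n$. Lemma 5.4 gives
$$\mu_\beta(\mathcal B)\le e^{-m\ell j_0/2}\le e^{-cDmw}.$$

*Proof of (b).* Put $\rho=\min(r,\ell)$. Cover $\Gamma_*$ by $j=\lceil w/\rho\rceil$ boxes of radius $\rho$ centred at ends of its edges. By (5), $aj\le C(1+mw)$. Let $\Sigma$ be the set of sites in the doubled boxes.

Draw a state $S^+$ as in corollary 5.2, with $R=S_*$. Obtain $S^-$ from $S^+$ by reversing the spins of $S_*\setminus\Sigma$ and drawing those of $\Sigma$ again from their conditional law. The marginal of $\mu$ on $S_*\setminus\Sigma$ is invariant under reversal. So both $S^+$ and $S^-$ have law at most $e^{aj}\mu$. We claim that at least one of them always belongs to $\mathcal T$. This gives $2e^{aj}\mu(\mathcal T)\ge1$, which is (b).

To prove the claim, put $\Gamma_\pm=\partial S^\pm$. We have $S^+\triangle S^-\triangle S_*\subset\Sigma$. Hence $\Gamma_+^\circ\triangle\Gamma_-^\circ\triangle\Gamma_*$ is a symmetric difference of cuts $\partial\{x\}$ with $x\in\Sigma$, and of short contours. Each of these cuts lies in one box of radius $4\ell$, and all of them lie within distance $7\ell$ of $\Gamma_*$. Since $w\le2L\ell$, this neighbourhood of $\Gamma_*$ is covered by a universal number $C_2$ of such boxes.

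Suppose that neither $S^+$ nor $S^-$ is in $\mathcal T$. Follow a $j_0$-chain to $\Gamma_+^\circ$. Then take the symmetric difference of $\Gamma_+^\circ$ with the successive terms of a $j_0$-chain leading to $\Gamma_-^\circ$. Finally, add the local cuts above one at a time. The result is a $(2j_0+C_2)$-chain ending at $\Gamma_*$. This contradicts (10) if $D_0>2(L+C_2)$.

This ends the proof of theorem 2.2. ∎

## CONCLUSION

For the planar Ising model in a simply connected domain, the difficulty controls annealing at every size. It gives a polynomial upper bound on the annealing time. For large $D$ and accuracy $\varepsilon\le n^{-C}$, it determines the logarithm of that time up to a universal factor. The depth of the traps, which sets the pace of logarithmic schedules, does not appear in these bounds.

Three limitations should be stated. We have not identified the sharp constant in the exponent. Theorem 3.2 concerns schedules which maintain quasi-equilibrium in total variation, and we have no lower bound uniform in $n$ for schedules which are only required to end in a ground state. Finally, the proofs use planarity, simple connectedness and ferromagnetic correlation inequalities, and we make no claim outside that setting.

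## 7. APPENDIX: RESULTS QUOTED ON THE ISING MODEL

A *ferromagnet* is a law on a finite graph proportional to $\exp(\sum J_{xy}\sigma_x\sigma_y+\sum g_x\sigma_x)$, with $J_{xy}\ge0$. The law $\mu_\beta$ has $J_{xy}=\beta/2$ and $g=0$. We write $\sigma_X=\prod_{x\in X}\sigma_x$.

**(A1)** *Griffiths' inequalities* [13]. In zero field, $\langle\sigma_X\sigma_Y\rangle\ge\langle\sigma_X\rangle\langle\sigma_Y\rangle\ge0$, and $\langle\sigma_X\rangle$ increases with the couplings.

**(A2)** *Lattice condition* [13, 22]. A ferromagnet with arbitrary fields, and each of its marginals, satisfies $\nu(\eta\vee\eta')\,\nu(\eta\wedge\eta')\ge\nu(\eta)\,\nu(\eta')$.

**(A3)** *The Ding–Song–Sun inequality* [9, corollary 1.3]. For arbitrary fields $g$,
$$\langle\sigma_x\sigma_y\rangle_g-\langle\sigma_x\rangle_g\langle\sigma_y\rangle_g\le\langle\sigma_x\sigma_y\rangle_0 .$$

**(A4)** *Random-cluster representation* [16]. Consider the random-cluster measure with cluster weight $2$ and edge parameter $p=1-e^{-\beta}$. It is positively associated. It increases with $p$, with the wiring, and when edges are added. Given the other edges, an edge is closed with probability at least $e^{-\beta}$.

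Let $Z(+,\pm)$ be the zero-field Ising partition function with spins $+$ on $A$ and $\pm$ on $A'$. Then $Z(+,-)/Z(+,+)$ is the probability that no open path joins $A$ to $A'$, when $A\cup A'$ is wired.

**(A5)** *Near-critical crossings* (Duminil-Copin, Garban and Pete [11, theorem 1.3]). Put $p_c=1-e^{-\beta_c}$. For every $K\ge1$ there is $c(K)>0$ with the following property. Consider a rectangle with side lengths $s$ and $s'\in[s/K,Ks]$, and assume that $|p-p_c|\le K/s$. Under any boundary condition, two given opposite sides are joined by an open path with probability at most $1-c(K)$.

**(A6)** *Correlation length* [24, 3]. Let $\beta>\beta_c$ and $\tanh K^*=e^{-\beta}$. The Ising model on $\mathbb Z^2$ with coupling $K^*$ has inverse correlation length $\tau=\beta+\ln\tanh(\beta/2)$ along the axes. Since $\tanh(\beta_c/2)=e^{-\beta_c}$, we have $\tau\ge\beta-\beta_c$.

By (A1), $\langle\sigma_0\sigma_{(k,0)}\rangle$ is supermultiplicative in $k$, and $\langle\sigma_0\sigma_{(k,l)}\rangle^2\le\langle\sigma_0\sigma_{(2k,0)}\rangle$. Hence $\langle\sigma_u\sigma_{u'}\rangle\le e^{-\tau|u-u'|}$ for all $u,u'$.

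**(A7)** *Switching lemma* [1]. Let $G'$ be a subgraph of $G$, and let $Y$ be a set of vertices of $G'$. Take independent sourceless random currents on $G$ and on $G'$, and restrict their sum to $G'$. The probability that every cluster of this restriction contains an even number of points of $Y$ is
$$\langle\sigma_Y\rangle_G\,\langle\sigma_Y\rangle_{G'}\le\langle\sigma_Y\rangle_{G'}.$$
This is the usual switching lemma on $G'$, applied after fixing the first current outside $G'$.
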